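\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\ato}{\overset{\mathrm{a.s.}}{\to}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Onsager Cancellation in Convolutional
Approximate Message-Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of Takeuchi's theorem on convolutional
approximate message-passing (CAMP): the tap coefficients of CAMP make all
averaged derivatives in its error model vanish in the large system limit.
The existing proof nests two inductions and invokes a general state evolution
theorem in every iteration. The new proof observes that the averaged
derivatives and the tap coefficients solve the same triangular linear system,
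up to sign. It uses no state evolution and yields an exact formula for every
system size. The closed form of the tap coefficients follows in a few lines.
As a supplement, the asymptotic Gaussianity of the estimation errors is
deduced directly, under usual regularity conditions.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pproximate} message-passing (AMP)~\cite{Donoho09} recovers a
signal from linear measurements by alternating a matched filter and
thresholding. For sensing matrices with independent and identically
distributed (i.i.d.) zero-mean Gaussian elements, its Onsager correction makes
the errors before thresholding asymptotically Gaussian~\cite{Bayati11}.
Orthogonal/vector AMP~\cite{Ma17,Rangan19,TakeuchiEP} has this property for
orthogonally invariant matrices, but its optimal filter needs a matrix
inversion.

Convolutional AMP (CAMP), due to Takeuchi~\cite{CAMP}, keeps the matched
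filter and puts all past residuals into the correction. The main theorem
\cite[Theorem~1]{CAMP} says that certain averaged derivatives in the error
model tend to zero, which is the condition for asymptotic Gaussianity in the
state evolution (SE) framework of \cite{Takeuchi19}. Its proof carries three
statements through an induction over the iterations. Each step calls the SE
theorem of \cite{Takeuchi19}, divides by products of averaged slopes to obtain
a stationary recursion, and matches that recursion to the tap coefficients by
a second induction. The later treatment~\cite{Takeuchi21} follows the same
strategy.

This letter proves the theorem by adding two matrix equations. The averaged
slopes are placed in one nilpotent matrix, so that they need not converge and
may be zero. Both inductions and the SE theorem then become unnecessary. The
outcome is also sharper: each averaged derivative is exactly a bounded multiple
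of $1-\mu_{1}$, where $\mu_{1}$ is the mean eigenvalue of the Gram matrix. The
whole proof is in Section~\ref{sec_SE}. Sections~\ref{sec_closed} and
\ref{sec_Gauss} contain consequences and are not used in it.

Several ingredients come from earlier work. Identity~(\ref{tap}) below appears,
rearranged, in the proof of \cite[Theorem~2]{CAMP}, where it is used after the
main theorem has been proved. Power series in triangular time-indexed matrices
were used for other long-memory algorithms in \cite{Opper16,Cakmak17,Fan22};
matrices with a single subdiagonal already occur in \cite{Cakmak17}. Closest in
spirit is the work of Liu and Ma~\cite{Liu24}, who derive the Onsager terms of
\cite{Fan22} by unfolding the iteration and making matrix polynomials
trace-free.

\section{Measurement Model}
The setting is that of \cite{CAMP}. We observe
\begin{equation}
\bs{y}=\bs{A}\bs{x}+\bs{w},\quad
\bs{w}\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M}),
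\end{equation}
where $\bs{A}\in\mathbb{R}^{M\times N}$, $\bs{x}$, and $\bs{w}$ are
independent. The signal $\bs{x}$ consists of the first $N$ terms of a sequence
of i.i.d.\ copies of $X$, with $\E[X]=0$ and $\E[X^{2}]=1$. In the
singular-value decomposition $\bs{A}=\bs{U}\bs{\Sigma}\bs{V}^{\T}$, the factor
$\bs{V}$ is a Haar orthogonal matrix independent of $\bs{U}\bs{\Sigma}$. Write
\begin{equation}
\bs{\Lambda}=\bs{\Sigma}^{\T}\bs{\Sigma}=\mathrm{diag}\{\lambda_{n}\},\quad
\mu_{k}=\frac{1}{N}\sum_{n=1}^{N}\lambda_{n}^{k},\quad \mu_{0}=1.
\end{equation}

Limits are taken as $M,N\to\infty$ at a fixed ratio. The empirical
distribution of $\{\lambda_{n}\}$ converges almost surely to a deterministic,
compactly supported law of unit mean. As in \cite{CAMP}, this convergence is
understood to include the moments:
\begin{equation} \label{moments}
\mu_{k}\ato\bar{\mu}_{k}\quad\hbox{for all $k$},\qquad \bar{\mu}_{1}=1.
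\end{equation}
The proof of the main theorem uses no probabilistic assumption other than
(\ref{moments}).

\section{Convolutional AMP}
\subsection{Algorithm}
Let $f_{t}:\mathbb{R}\to\mathbb{R}$ be $L_{t}$-Lipschitz functions, acting on
vectors element by element. Where $f_{t}$ is not differentiable, $f_{t}'$ is
assigned a value in $[-L_{t},L_{t}]$. Starting from $\bs{x}_{0}=\bs{0}$, CAMP
computes
\begin{align}
\bs{z}_{t}&=\bs{y}-\bs{A}\bs{x}_{t}
+\sum_{\tau=0}^{t-1}\xi_{\tau}^{(t-1)}g_{t-\tau-1}^{(1)}\bs{z}_{\tau},
\label{z}\\
\bs{x}_{t+1}&=f_{t}(\bs{x}_{t}+\bs{A}^{\T}\bs{z}_{t}).
\end{align}
Here, $\xi_{\tau}^{(t-1)}=\xi_{\tau}\cdots\xi_{t-1}$, and the averaged slope
$\xi_{t}$ is the mean of the elements of
$f_{t}'(\bs{x}_{t}+\bs{A}^{\T}\bs{z}_{t})$. In particular,
$|\xi_{t}|\leq L_{t}$. Empty sums are $0$ and empty products are $1$.

The tap coefficients $\{g_{t}^{(1)}\}$ belong to the array defined, for
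$k\geq0$ and $t\geq1$, by
\begin{align}
g_{0}^{(k)}={}&\mu_{k+1}-\mu_{k}, \label{g0}\\
g_{t}^{(k)}={}&g_{t-1}^{(k)}-g_{t-1}^{(k+1)}+g_{t-1}^{(1)}\mu_{k+1}\nonumber\\
&+\sum_{\tau=1}^{t-1}g_{t-\tau-1}^{(1)}
\bigl(g_{\tau}^{(k)}-g_{\tau-1}^{(k)}\bigr). \label{gt}
\end{align}
We use the formal power series $G_{k}(y)=\sum_{t\geq0}g_{t}^{(k)}y^{t}$ and
\begin{equation}
C(y)=1-yG_{1}(y),\quad D(y)=(1-y)C(y).
\end{equation}

\subsection{State Evolution} \label{sec_SE}
The errors before and after thresholding are
$\bs{h}_{t}=\bs{x}_{t}+\bs{A}^{\T}\bs{z}_{t}-\bs{x}$ and
$\bs{q}_{t}=\bs{x}_{t}-\bs{x}$. Put
$\tilde{\bs{q}}_{t}=\bs{q}_{t}-\xi_{t-1}\bs{h}_{t-1}$, where variables with a
negative index are zero, and
\begin{equation}
\bs{b}_{t}=\bs{V}^{\T}\tilde{\bs{q}}_{t},\quad
\bs{m}_{t}=\bs{V}^{\T}\bs{h}_{t},\quad
\tilde{\bs{w}}=\bs{\Sigma}^{\T}\bs{U}^{\T}\bs{w}.
\end{equation}
Then $\bs{V}^{\T}\bs{q}_{t}=\bs{b}_{t}+\xi_{t-1}\bs{m}_{t-1}$ and
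$\bs{V}^{\T}\bs{A}^{\T}\bs{z}_{t}=\bs{m}_{t}-\bs{V}^{\T}\bs{q}_{t}$.
Applying $\bs{V}^{\T}\bs{A}^{\T}$ to (\ref{z}) therefore gives the error model
of \cite{CAMP},
\begin{align}
\bs{m}_{t}={}&(\bs{I}-\bs{\Lambda})(\bs{b}_{t}+\xi_{t-1}\bs{m}_{t-1})
+\tilde{\bs{w}}\nonumber\\
&+\sum_{\tau=0}^{t-1}\xi_{\tau}^{(t-1)}g_{t-\tau-1}^{(1)}
(\bs{m}_{\tau}-\bs{b}_{\tau}-\xi_{\tau-1}\bs{m}_{\tau-1}). \label{m}
\end{align}

This recursion defines $\bs{m}_{\tau}$ as an element-wise function of
$\bs{b}_{0},\ldots,\bs{b}_{\tau}$. Its averaged derivatives are
\begin{equation} \label{deriv}
g_{\tau',\tau}^{(k)}=\frac{1}{N}\sum_{n=1}^{N}\lambda_{n}^{k}
\frac{\partial[\bs{m}_{\tau}]_{n}}{\partial[\bs{b}_{\tau'}]_{n}}.
\end{equation}
As in the calculations of \cite{CAMP,Takeuchi19}, the scalars $\xi_{t}$ are
coefficients of that function and are not differentiated; see also
Remark~\ref{remark2}. The convergence in the following theorem is
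\cite[Theorem~1]{CAMP}.

\begin{theorem} \label{theorem1}
Let $d_{j}$ be the coefficient of $y^{j}$ in $1/D(y)$. For every system size
and all $0\leq\tau'\leq\tau$,
\begin{equation} \label{exact}
g_{\tau',\tau}^{(0)}=(1-\mu_{1})\,\xi_{\tau'}^{(\tau-1)}d_{\tau-\tau'}.
\end{equation}
In particular, $g_{\tau',\tau}^{(0)}\ato0$ in the large system limit.
\end{theorem}
\begin{IEEEproof}
We first rewrite the definition of the taps. Let
$\Delta_{t}=g_{t}^{(k)}-g_{t-1}^{(k)}$ be the coefficients of $(1-y)G_{k}$.
Substituting $\mu_{k+1}=\mu_{k}+\Delta_{0}$ into (\ref{gt}) gives
\begin{equation*}
\Delta_{t}-\sum_{s=0}^{t-1}g_{t-s-1}^{(1)}\Delta_{s}+g_{t-1}^{(k+1)}
=\mu_{k}g_{t-1}^{(1)},\quad t\geq1.
\end{equation*}
Together with (\ref{g0}) for the constant term, this says
\begin{equation} \label{tap}
DG_{k}+yG_{k+1}=\mu_{k+1}-\mu_{k}C.
\end{equation}
For $k=0$, the term $yG_{1}$ occurs on both sides, and we are left with
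\begin{equation} \label{tap0}
DG_{0}=\mu_{1}-1.
\end{equation}

We next rewrite the error model. Fix $T\geq\tau$, and let $\bs{S}$ be the
matrix indexed by $\{0,\ldots,T\}$ with $[\bs{S}]_{t,t-1}=\xi_{t-1}$ and zeros
elsewhere. Since $\bs{S}^{T+1}=\bs{O}$, any series $F(y)=\sum_{j}F_{j}y^{j}$
can be evaluated at $\bs{S}$. The resulting matrices commute and are lower
triangular, with
\begin{equation} \label{entry}
[F(\bs{S})]_{t,s}=\xi_{s}^{(t-1)}F_{t-s},\quad s\leq t.
\end{equation}
Put $\bs{C}=C(\bs{S})$ and $\bs{D}=D(\bs{S})$. For fixed $n$, collect the
$n$th elements of $\{\bs{m}_{t}\}$ and $\{\bs{b}_{t}\}$ in
$\bs{m},\bs{b}\in\mathbb{R}^{T+1}$. By (\ref{entry}), the model~(\ref{m}) reads
$\bs{C}(\bs{m}-\bs{b}-\bs{S}\bs{m})
=\tilde{w}_{n}\bs{1}-\lambda_{n}(\bs{b}+\bs{S}\bs{m})$,
with $\bs{1}$ the all-one vector. Equivalently,
\begin{equation} \label{row}
(\bs{D}+\lambda_{n}\bs{S})\bs{m}
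=(\bs{C}-\lambda_{n}\bs{I})\bs{b}+\tilde{w}_{n}\bs{1}.
\end{equation}
Differentiate with respect to $\bs{b}$, multiply by $\lambda_{n}^{k}$, and
average over $n$. With $[\bs{\Gamma}_{k}]_{t,s}=g_{s,t}^{(k)}$, we obtain
\begin{equation} \label{Gamma}
\bs{D}\bs{\Gamma}_{k}+\bs{S}\bs{\Gamma}_{k+1}=\mu_{k}\bs{C}-\mu_{k+1}\bs{I}.
\end{equation}

Now evaluate (\ref{tap}) at $\bs{S}$ and add it to (\ref{Gamma}). The
right-hand sides cancel, so $\bs{E}_{k}=\bs{\Gamma}_{k}+G_{k}(\bs{S})$
satisfies $\bs{E}_{k}=-\bs{D}^{-1}\bs{S}\bs{E}_{k+1}$ for all $k$. Hence
$\bs{E}_{0}=(-\bs{D}^{-1}\bs{S})^{T+1}\bs{E}_{T+1}=\bs{O}$, and (\ref{tap0})
yields
\begin{equation*}
\bs{\Gamma}_{0}=-G_{0}(\bs{S})=(1-\mu_{1})\bs{D}^{-1}.
\end{equation*}
By (\ref{entry}), this is (\ref{exact}). Finally, $|\xi_{t}|\leq L_{t}$ and
each $d_{j}$ is a fixed polynomial in finitely many moments. Thus,
(\ref{moments}) implies $g_{\tau',\tau}^{(0)}\ato0$.
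\end{IEEEproof}

\begin{remark}
The proof of (\ref{exact}) is valid for arbitrary real numbers $\xi_{t}$. It
therefore applies equally to the empirical slopes and to constants that
replace them. The convergence also holds when the taps are computed from
$\{\bar{\mu}_{k}\}$, as is done in practice. Indeed, by (\ref{m}),
$g_{\tau',\tau}^{(0)}$ is a fixed polynomial in the slopes, taps, and moments.
All of these are almost surely bounded, and the taps change by $o(1)$.
\end{remark}

\begin{remark} \label{remark2}
For Lipschitz $f_{s}$, the slope $\xi_{s}$ need not be a differentiable
function of $\bs{m}_{s}$. If each $f_{s}$ has a bounded continuous second
derivative, one may differentiate the slopes too, and the limit is unchanged.
To see this, note that $\|\bs{\Lambda}\|\leq(N\mu_{k})^{1/k}$ for every $k$,
so that the operator norm $\|\bs{\Lambda}\|$ is almost surely at most
$N^{o(1)}$. The iterates and the vectors $\partial\bs{m}_{t}/\partial\xi_{s}$
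then have norm at most $N^{1/2+o(1)}$. The gradient
$N^{-1}\bs{V}^{\T}f_{s}''(\bs{x}+\bs{h}_{s})$ of $\xi_{s}$ has norm
${\cal O}(N^{-1/2})$. The chain rule thus adds to the Jacobian of $\bs{m}_{t}$
a bounded number of rank-one matrices of norm at most $N^{o(1)}$. They change
its normalized trace by at most $N^{-1+o(1)}$.
\end{remark}

\subsection{Closed-Form Solution} \label{sec_closed}
The same identity gives \cite[Theorem~2]{CAMP}, without a generating function
in two variables. Let $\eta(z)=\sum_{k\geq0}\bar{\mu}_{k}(-z)^{k}$.

\begin{theorem}
In the large system limit, $\eta(x_{\mathrm{s}})=1-y$ holds with
$x_{\mathrm{s}}=y/[(1-y)\{1-yG_{1}(y)\}]$.
\end{theorem}
\begin{IEEEproof}
Pass to the limit in each coefficient of (\ref{tap}) and (\ref{tap0}), and put
$W_{k}=\bar{\mu}_{k}-yG_{k}$. The two identities become
\begin{equation*}
W_{k}=\frac{\bar{\mu}_{k}}{1-y}-x_{\mathrm{s}}W_{k+1},\quad W_{0}=1.
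\end{equation*}
Since $x_{\mathrm{s}}$ has no constant term, iteration gives
$1=\eta(x_{\mathrm{s}})/(1-y)$ as formal series. The function $\eta$ is
analytic at $0$ with $\eta'(0)=-1$. Thus, $x_{\mathrm{s}}$ is the Taylor series
of $\eta^{-1}(1-y)$, and the identity also holds analytically near $y=0$.
\end{IEEEproof}

\section{Asymptotic Gaussianity} \label{sec_Gauss}
In \cite{CAMP}, asymptotic Gaussianity is inferred from Theorem~\ref{theorem1}
by citing \cite{Takeuchi19}. For completeness, we give a direct deduction. It
uses Bolthausen's conditioning technique~\cite{Bolthausen14}, which was adapted
to Haar matrices in \cite{Rangan19,TakeuchiEP}. The matrix is exposed one
direction at a time, as in Lu~\cite{Lu21}; see also \cite{Cakmak22}. The three
regularity conditions below are needed only in this section.

Let $\langle\bs{a},\bs{a}'\rangle=N^{-1}\bs{a}^{\T}\bs{a}'$; unit vectors refer
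to this inner product. The symbol $\Rightarrow$ means that the empirical
distribution of the rows converges weakly, together with its second moments.
This convergence is preserved by Lipschitz maps of the rows and by
perturbations of Euclidean norm $o(\sqrt{N})$.

\begin{theorem}
Suppose that $\sigma>0$, that $\limsup\|\bs{\Lambda}\|<\infty$ almost surely,
and that each $f_{t}'$ is continuous almost everywhere. Then, for every $T$,
there is a zero-mean Gaussian vector $(H_{0},\ldots,H_{T})$ independent of $X$
such that, almost surely,
\begin{equation*}
(\bs{x},\bs{h}_{0},\ldots,\bs{h}_{T})\Rightarrow(X,H_{0},\ldots,H_{T})
\end{equation*}
and $\xi_{t}\to\E[f_{t}'(X+H_{t})]$ for all $t\leq T$.
\end{theorem}
\begin{IEEEproof}
\emph{Exposing $\bs{V}$:} Let $N>2T+2$. For $t=0,\ldots,T$, let $\bs{e}_{t}$ be
the unit vector obtained by orthogonalizing $\tilde{\bs{q}}_{t}$ against
$\{\bs{e}_{s},\bs{v}_{s}\}_{s<t}$, and put $\bs{u}_{t}=\bs{V}^{\T}\bs{e}_{t}$.
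Then let $\tilde{\bs{e}}_{t}$ be the unit vector obtained by orthogonalizing
$\bs{m}_{t}$ against $\{\bs{u}_{s}\}_{s\leq t}$ and
$\{\tilde{\bs{e}}_{s}\}_{s<t}$, and put $\bs{v}_{t}=\bs{V}\tilde{\bs{e}}_{t}$.
If a remainder is zero, choose a unit vector in the orthogonal complement by a
fixed measurable rule. Expanding $\tilde{\bs{q}}_{t}$ and $\bs{m}_{t}$ in these
orthonormal systems gives
\begin{align}
\bs{b}_{t}&=\sum_{s\leq t}\langle\bs{e}_{s},\tilde{\bs{q}}_{t}\rangle\bs{u}_{s}
+\sum_{s<t}\langle\bs{v}_{s},\tilde{\bs{q}}_{t}\rangle\tilde{\bs{e}}_{s},
\label{b_exp}\\
\bs{h}_{t}&=\sum_{s\leq t}\langle\tilde{\bs{e}}_{s},\bs{m}_{t}\rangle\bs{v}_{s}
+\sum_{s\leq t}\langle\bs{u}_{s},\bs{m}_{t}\rangle\bs{e}_{s}. \label{h_exp}
\end{align}
In particular, each $\bs{e}_{t}$ or $\tilde{\bs{e}}_{t}$ is determined by the
past, meaning $(\bs{x},\bs{w},\bs{U}\bs{\Sigma})$ and the vectors constructed
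before it.

A Haar matrix, or its transpose, maps a fixed unit vector to a uniform one.
Given the image, it is Haar-distributed between the two orthogonal complements
\cite[Lemma~1]{Lu21}. Hence, given the past, each $\bs{u}_{t}$ or $\bs{v}_{t}$
is uniform on the unit sphere of a subspace $\mathcal{E}$ of codimension at
most $2T+1$. Multiply it by $\chi/\sqrt{N}$, where $\chi^{2}$ is an independent
chi-square variable with $\dim\mathcal{E}$ degrees of freedom, and add an
independent standard Gaussian vector in $\mathcal{E}^{\perp}$. This changes it
by $o(\sqrt{N})$ almost surely. The $2T+2$ modified vectors are i.i.d.\
$\mathcal{N}(\bs{0},\bs{I}_{N})$ and independent of
$(\bs{x},\bs{w},\bs{U}\bs{\Sigma})$.

Given $\bs{U}\bs{\Sigma}$, we have
$\tilde{\bs{w}}\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{\Lambda})$. The strong law
of large numbers now yields, almost surely and for all $k$,
\begin{gather}
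(\bs{x},\bs{v}_{0},\ldots,\bs{v}_{T})\Rightarrow(X,Z_{0},\ldots,Z_{T}),
\label{lln1}\\
\begin{gathered}
\langle\bs{u}_{s},\bs{\Lambda}^{k}\bs{u}_{t}\rangle\to\delta_{s,t}\bar{\mu}_{k},
\quad\langle\bs{u}_{s},\bs{\Lambda}^{k}\tilde{\bs{w}}\rangle\to0,\\
\langle\tilde{\bs{w}},\bs{\Lambda}^{k}\tilde{\bs{w}}\rangle
\to\sigma^{2}\bar{\mu}_{k+1},
\end{gathered} \label{lln2}
\end{gather}
where $\{Z_{t}\}$ are i.i.d.\ standard Gaussian and independent of $X$. In
detail, condition on $(\bs{x},\bs{U}\bs{\Sigma})$ and use the modified vectors.
The averages of bounded test functions and of the Gaussian products above have
independent terms and fourth central moments ${\cal O}(N^{-2})$, so the
Borel--Cantelli lemma applies. Undoing the modification does not affect the
limits because $\|\bs{\Lambda}\|$ is bounded.

\emph{Passing to a subsequence:} Fix an outcome for which all the almost sure
statements hold. The vectors $\tilde{\bs{q}}_{t}$ and $\bs{m}_{t}$ have norm
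${\cal O}(\sqrt{N})$, since $f_{t}$ is Lipschitz and $\|\bs{\Lambda}\|$, the
slopes, and the taps are bounded. Thus, every subsequence has a further
subsequence along which
\begin{equation*}
\langle\bs{e}_{s},\tilde{\bs{q}}_{t}\rangle\to\alpha_{t,s},\quad
\langle\tilde{\bs{e}}_{s},\bs{m}_{t}\rangle\to\beta_{t,s},\quad
\xi_{t}\to\bar{\xi}_{t}
\end{equation*}
for all $s\leq t\leq T$. We work along it and put
$H_{t}=\sum_{s\leq t}\beta_{t,s}Z_{s}$. Solving (\ref{row}) gives
\begin{equation} \label{solved}
\bs{m}_{t}=\sum_{s\leq t}P_{t,s}(\bs{\Lambda})\bs{b}_{s}
+\rho_{t}(\bs{\Lambda})\tilde{\bs{w}},
\end{equation}
where $P_{t,s}$ and $\rho_{t}$ are the elements of
$\bs{P}(\lambda)=(\bs{D}+\lambda\bs{S})^{-1}(\bs{C}-\lambda\bs{I})$ and
$\bs{\rho}(\lambda)=(\bs{D}+\lambda\bs{S})^{-1}\bs{1}$. They are polynomials
in $\lambda$ because $\bs{D}+\lambda\bs{S}$ is triangular with unit diagonal.
Their coefficients converge, and we denote the limits by $\bar{P}_{t,s}$ and
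$\bar{\rho}_{t}$.

\emph{Removing the second sums in (\ref{b_exp}) and (\ref{h_exp}):} Assume
$\langle\bs{v}_{j},\tilde{\bs{q}}_{s}\rangle\to0$ for all $j<s\leq t$, which is
vacuous for $t=0$. Then
$\bs{b}_{s}=\sum_{j\leq s}\alpha_{s,j}\bs{u}_{j}+o(\sqrt{N})$ for $s\leq t$.
Since $N^{-1}\mathrm{Tr}\,P_{t',s}(\bs{\Lambda})=g_{s,t'}^{(0)}$, we find from
(\ref{lln2}), (\ref{solved}), and Theorem~\ref{theorem1} that
\begin{equation*}
\langle\bs{u}_{j},\bs{m}_{t'}\rangle
=\sum_{s=j}^{t'}\alpha_{s,j}g_{s,t'}^{(0)}+o(1)\to0,\quad j\leq t'\leq t.
\end{equation*}
By (\ref{h_exp}), $(\bs{h}_{0},\ldots,\bs{h}_{t})\Rightarrow
(H_{0},\ldots,H_{t})$ holds jointly with (\ref{lln1}). As $\bs{V}$ preserves
inner products, (\ref{lln2}) and (\ref{solved}) also give, for $t'\leq t$,
\begin{align}
\E[H_{t'}H_{t}]={}&\sum_{s'\leq t'}\sum_{s\leq t}K_{s',s}
\E[\bar{P}_{t',s'}(\lambda)\bar{P}_{t,s}(\lambda)]\nonumber\\
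&+\sigma^{2}\E[\lambda\bar{\rho}_{t'}(\lambda)\bar{\rho}_{t}(\lambda)],
\label{SE}
\end{align}
where $\lambda$ follows the limiting eigenvalue law and
$K_{s',s}=\lim\langle\bs{b}_{s'},\bs{b}_{s}\rangle
=\lim\langle\tilde{\bs{q}}_{s'},\tilde{\bs{q}}_{s}\rangle$.

The definitions imply
$\lambda\bs{\rho}(\lambda)=\{\bs{I}-(\bs{I}-\bs{S})\bs{P}(\lambda)\}\bs{1}$.
Averaging over the eigenvalues and using Theorem~\ref{theorem1} again, we get
$\E[\lambda\bar{\rho}_{t}(\lambda)]=1$. Since $\E[\lambda]=1$, the
Cauchy--Schwarz inequality gives
$\E[\lambda\bar{\rho}_{t}(\lambda)^{2}]\geq1$. For $t'=t$, the double sum in
(\ref{SE}) is a limit of squared norms, so $\E[H_{t}^{2}]\geq\sigma^{2}>0$.
Therefore $X+H_{t}$ has a density, and weak convergence yields
$\bar{\xi}_{t}=\E[f_{t}'(X+H_{t})]$. Jointly with the preceding vectors, we
have
\begin{equation*}
\tilde{\bs{q}}_{t+1}\Rightarrow Q_{t+1}=f_{t}(X+H_{t})-X-\bar{\xi}_{t}H_{t}.
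\end{equation*}
For $j\leq t$, Gaussian integration by parts shows
\begin{equation*}
\langle\bs{v}_{j},\tilde{\bs{q}}_{t+1}\rangle
\to\beta_{t,j}\bigl\{\E[f_{t}'(X+H_{t})]-\bar{\xi}_{t}\bigr\}=0,
\end{equation*}
which is the assumption for $t+1$.

Finally, $K_{s',s}=\E[Q_{s'}Q_{s}]$ with $Q_{0}=-X$. Thus, (\ref{SE})
determines the covariance of $\{H_{t}\}$ and the constants $\{\bar{\xi}_{t}\}$
recursively. They depend on neither the outcome nor the subsequence, so the
whole sequence converges almost surely.
\end{IEEEproof}

\end{document}
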